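# An Asymptotic Approximation Scheme for Bin Covering with Gross Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bin covering asks for as many disjoint sets of items as possible, each worth at least a given demand. When worth is additive, an asymptotic approximation scheme has been known since 2001. We allow worth to be any monotone gross-substitutes valuation, given by a value oracle. We obtain (1) a deterministic algorithm, polynomial for each fixed $\epsilon>0$, that covers at least $(1-\epsilon)LP-C_\epsilon$ bins, where $LP$ is the configuration bound and $C_\epsilon$ depends on $\epsilon$ alone; (2) for $k$ agents with different valuations of this kind on $n$ items, provided that $k\ge C_\epsilon\log(2n)$, a randomized polynomial-time allocation in which an expected $(1-\epsilon)k$ agents receive their full maximin share; and (3) instances with $k=\Theta(\log n)$ in which at most $3k/4$ agents can receive it. Result (1) includes an asymptotic scheme for packing matroid bases, such as spanning trees, that must each meet a budget.

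## 1 Introduction

An instance of *bin covering* consists of a set $E$ of $n$ items, a valuation $v$ on the subsets of $E$, and a positive integer demand $d$. A set $S$ is a *cover* if $v(S)\ge d$, and the goal is to find as many disjoint covers as possible. In the classical problem $v$ is additive. Often, however, what an item contributes depends on its companions. Suppose that workers are to be formed into crews that all have the same positions. Each worker has a score for each position, and a crew may be sent out once its best assignment of workers to positions reaches a given total. A second expert welder may then add almost nothing.

Throughout, valuations are integer-valued and monotone, satisfy $v(\emptyset)=0$, and are given by value oracles. "Polynomial" refers to $n$ and $\log v(E)$. Let $OPT$ be the largest number of disjoint covers. It is bounded above by the following quantity.

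Configuration Bound:

$$LP=\max\Big\{\sum_{S\text{ a cover}}\lambda_S\ :\ \lambda\ge0,\ \ \sum_{S\ni e}\lambda_S\le1\text{ for all }e\in E\Big\}$$

The additive problem was introduced by Assmann, Johnson, Kleitman and Leung [1]. Csirik, Johnson and Kenyon [9] gave its first asymptotic approximation scheme. Their method treats large items as "bricks," melts small items into a fluid, and uses medium items to pay for the melting. Jansen and Solis-Oba [17] gave a fully polynomial asymptotic scheme, and Zhang and Zhao [26] recently treated bins with individual demands and profits. All of these schemes sort the items by size and use the fact that a larger item can replace a smaller one.

There is another tractable case, with a quite different explanation. When $v$ is the rank function of a matroid, Edmonds' base packing algorithm [11] finds the optimum exactly. For submodular valuations in general the situation is worse. Applying the algorithm of Călinescu, Chekuri and Vondrák [7] to $\min(v,d)$ loses a factor $O(\log d)$. Two-dimensional vector covering is a submodular case, and it has no asymptotic scheme unless P = NP [23].

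Additive functions and matroid rank functions both belong to the class of *gross-substitutes* valuations of Kelso and Crawford [18]. So do weighted matroid rank functions and the assignment valuations of the crew example [21]. By a theorem of Fujishige and Yang [14], these are exactly the valuations that are *M♮-concave*. A set function $h$ is M♮-concave if, for all $S,T$ and all $e\in S\setminus T$,

$$h(S)+h(T)\le\max\Big\{h(S-e)+h(T+e),\ \max_{f\in T\setminus S}\big[h(S-e+f)+h(T+e-f)\big]\Big\}.\tag{1.1}$$

We know of no published guarantee for bin covering over this class that improves on the logarithmic factor. Our main result removes the factor altogether in the limit.

**Theorem 1.1.** *For every $\epsilon>0$ there are a constant $C_\epsilon$ and a deterministic polynomial-time algorithm that, for any gross-substitutes valuation and any demand, finds at least $(1-\epsilon)LP-C_\epsilon$ disjoint covers.*

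Every set produced meets the demand in full, and $C_\epsilon$ does not depend on $n$, $v$ or $d$. In particular $OPT/LP\to1$ as $LP\to\infty$, uniformly over the class. Some additive loss is unavoidable, since even the additive problem is NP-hard for two bins. Our $C_\epsilon$ comes from Ramsey's theorem and is enormous, so for additive valuations [17] remains the better result.

A concrete case combines the constraints of [9] and [11].

**Corollary 1.2.** *Suppose we are given a matroid of positive rank by an independence oracle, together with integer weights $w$ of arbitrary sign and an integer $W$. Let $OPT$ be the largest number of disjoint bases that each have weight at least $W$. For fixed $\epsilon>0$, at least $(1-\epsilon)OPT-C_\epsilon$ such bases can be found in polynomial time.*

To see this, let $\Omega=1+|W|+\sum_e|w_e|$. Take $v$ to be the weighted rank function for the weights $w_e+\Omega$, and let $d=W+\Omega\cdot\mathrm{rank}(E)$. A set is then a cover exactly when it contains a base of weight at least $W$. With negative weights, the corollary packs edge-disjoint spanning trees that each stay within a budget.

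The closest result on matroids is the weighted equitability theorem of Bérczi, Liu, Reis and Tarnawski [3], which balances a partition into bases up to the largest weight of an element. An error of that size can leave almost every base short of a threshold.

Our methods also apply when each bin belongs to an agent with its own valuation. The *maximin share* [6] of one of $k$ agents is the largest $d$ for which $E$ can be divided into $k$ sets, each worth at least $d$ to that agent. For matroid rank valuations, all agents can receive their shares simultaneously [2]. For additive valuations, Feige and Grinberg [13] satisfy all but $O(\log^2k)$ agents; see also Ezra and Garbuz [12].

**Theorem 1.3.** *For every $\epsilon>0$ there are a constant $C_\epsilon$ and a randomized polynomial-time algorithm with the following property. Given $k\ge C_\epsilon\log(2n)$ agents with gross-substitutes valuations on $n$ items, it finds an allocation in which the expected number of agents receiving their full maximin share is at least $(1-\epsilon)k$.*

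Neither of the two special cases needs a condition on $n$. For gross substitutes such a condition is necessary, and ours has the right order of growth.

**Theorem 1.4.** *For every even $k$ there are $k$ weighted rank functions of partition matroids on $k2^k+k/2$ items for which no allocation gives more than $3k/4$ agents their maximin shares.*

Section 2 describes the scheme and analyzes it using two lemmas, which are proved in Sections 3 and 4. Section 5 proves Theorems 1.3 and 1.4.

## 2 The Approximation Scheme

We keep the division into bricks and fluid from [9]. Since items no longer have sizes, we classify them by *costs* that record how heavily they have been used so far.

For each bin we prepare a *kit*. This is a matroid whose bases are covers whenever they are heavy enough in a certain weight function. A kit commits its bin only to a fractional base. We choose kits in batches, controlling the sum of the squared overloads of the items, and then round all the fractional bases together. The drift argument for the overloads follows the pattern of Blackwell's approachability theorem [4] and of the Sum-of-Squares algorithm [10].

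### 2.1 The algorithm

Assume that $\epsilon\le1/40$, that $1/\epsilon$ is an integer, and that $d\le v(E)$. For a vector $c$, write $c(S)=\sum_{e\in S}c_e$, write $c^+$ for its positive part, and write $\|c\|$ for its Euclidean norm. A scalar that is compared with or subtracted from a vector acts on every coordinate. Put

$$K=400/\epsilon^4,\qquad R=2^{1/\epsilon}K/\epsilon^2,\qquad J=\lceil\log_{1+\epsilon}R\rceil,$$

$$\beta=(R+1)^J/\epsilon,\qquad\Lambda=K+3R,\qquad t=2\beta\Lambda/\epsilon^3.$$

Let $N$ be the largest of the numbers $N(r,t)$, $1\le r\le R$, supplied by Lemma 3.3 below. Let $m_0=4\beta(t\Lambda+NR)/\epsilon$. All of these constants depend only on $\epsilon$.

A *kit* consists of a matroid $M$ on $E$ and some dummy elements private to the kit, a point $x$ in its base polytope, a weight vector $u$ on its ground set, and two nonnegative vectors $a,b$ on $E$. We require the following.

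- **(K1)** We have $0\le u\le1/K$ and $u\cdot x\le1$. For every base $T$ with $u(T)\ge u\cdot x-\epsilon/4$, the set $T\cap E$ is a cover.
- **(K2)** We have $x\le a+b$ on $E$, and $x\le1/2$ on the dummies.
- **(K3)** We have $b\le1/t$ and $b(E)\le\Lambda$. In particular $\|b\|^2\le\Lambda/t$.

The *load* of a kit is $a+b$, and the load of a list of kits is the sum of their loads. Given a number $m$, a *batch* is a list of between $(1-2\epsilon)\beta$ and $\beta$ kits whose $a$-vectors sum to at most $(1+\epsilon)\beta/m$. Put $\rho=(1+6\epsilon)\beta/m$.

1. **Solving the relaxation.** Find a solution of the configuration program with value $m\ge(1-2\epsilon)LP$. If $m<m_0$, output no covers. Otherwise divide the solution by $m$. This gives a distribution $\mu$ on covers in which each item appears with probability at most $1/m$.

2. **Choosing kits.** Start with $L=0$, and let $Q=\lfloor(1-9\epsilon)m/\beta\rfloor$. For $s=0,\dots,Q-1$:

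   (a) Set the costs to $c=(L-s\rho)^+$.

   (b) Find a batch whose load $\ell$ satisfies $c\cdot\ell\le\rho\,c(E)$.

   (c) Keep its kits and add $\ell$ to $L$.

3. **Turning kits into covers.**

   (a) In every matroid, replace each item $e$ having $L_e>1-\epsilon$ by the same $\lceil2L_e\rceil$ parallel *imaginary* copies. The copies inherit the weight of $e$ and share its $x$-value equally.

   (b) Find disjoint bases, one for each kit, by Lemma 2.3 below.

   (c) Output $T\cap E$ for each base $T$ that has no imaginary element and passes the weight test in (K1).

### 2.2 The analysis

We use two standard facts about a real-valued M♮-concave function $h$.

- **(G1)** If $|S|=|T|$, the first alternative in (1.1) can be omitted [20].
- **(G2)** The greedy algorithm maximizes $h$ with polynomially many evaluations [19, 21].

It is immediate from (1.1) that M♮-concavity is preserved by subtracting an additive function and by adjoining worthless elements. It is also preserved by passing to $C\mapsto h(F\cup C)$ on the subsets of a set disjoint from $F$. Linear programs with exponentially many columns are solved by the ellipsoid method, using separation for the dual [15].

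Each step of the algorithm rests on one lemma. The first uses the familiar combination of guessing and Lagrangian relaxation; compare [22, 25].

**Lemma 2.1.** *Step 1 can be carried out in polynomial time, with $\mu$ of polynomial support.*

**Proof.** It is enough to find, for given costs $c\ge0$, a cover whose cost is within a factor $1+\epsilon$ of the minimum. The standard approximate-separation argument (see [16]) then solves the configuration program to the required accuracy.

Let $S^*$ be a cheapest cover. Sets of at most $1/\epsilon$ items can be tried exhaustively. Otherwise, guess the set $F$ of the $1/\epsilon$ costliest items of $S^*$. Let $G$ consist of the items outside $F$ whose cost is at most $\min_{e\in F}c_e$, and hence at most $\epsilon c(S^*)$. Minimize $\mathbb E\,c(C)$ over distributions on sets $C\subseteq G$, subject to $\mathbb E\,v(F\cup C)\ge d$. The optimum $\Gamma$ is at most $c(S^*\setminus F)$, and (G2) provides dual separation. Let $\omega\ge0$ be the optimal multiplier of the value constraint.

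If $\omega=0$, every set in the optimal support costs $\Gamma$, and one of them completes $F$ to a cover.

If $\omega>0$, the sets in the support maximize $\omega v(F\cup C)-c(C)$, and the maximum is $\omega d-\Gamma$. A maximizer therefore completes $F$ to a cover exactly when it costs at least $\Gamma$. Take $A,B$ in the support with $c(A)\le\Gamma\le c(B)$. While $c(A)<\Gamma$, choose $e\in B\setminus A$ and use (1.1) to replace $A$ by a maximizer $A+e$ or $A+e-f$, where $f\notin B$. After at most $n$ steps we have $\Gamma\le c(A)\le\Gamma+\epsilon c(S^*)$, and $F\cup A$ is the required cover. ■

**Lemma 2.2.** *Let $m\ge m_0$, and let $\mu$ be an explicitly given distribution on covers with item marginals at most $1/m$. For any $c\ge0$, one can find in polynomial time a batch whose load $\ell$ satisfies $c\cdot\ell\le\rho\,c(E)$.*

**Lemma 2.3.** *Let $M_1,\dots,M_k$ be matroids on a set $Y$, with points $x_j$ in their base polytopes such that $\sum_jx_j\le1-\epsilon$. Let $0<\delta\le\epsilon/3$, and let $u_j\in[0,\delta]^Y$ satisfy $u_j\cdot x_j\le1$. In time polynomial in the input size and $1/\delta$, one can find disjoint bases $T_j$ of $M_j$ such that*

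$$\sum_{j=1}^k\big(u_j(T_j)-u_j\cdot x_j\big)^2\le25\,\delta k/\epsilon.$$

**Running time.** Step 2 has at most $m\le n$ rounds. In Section 3 the costs serve only to select subsets of $E$ and of the support of $\mu$. The numbers in a kit therefore have a polynomial length that does not grow from round to round. Step 3 creates polynomially many elements and uses $\delta=1/K$. The whole algorithm is thus polynomial for fixed $\epsilon$.

**Correctness.** We first show that Step 2 creates little overload.

**Lemma 2.4.** *For $\mu$ and $m$ as in Lemma 2.2, Step 2 produces between $(1-12\epsilon)m$ and $m$ kits, and their load satisfies $\|(L-(1-3\epsilon))^+\|^2\le\epsilon^3m$.*

**Proof.** The number of kits is at most $\beta Q\le m$. It is at least $(1-2\epsilon)\beta Q\ge(1-11\epsilon)m-\beta\ge(1-12\epsilon)m$.

Consider round $s$. Let $c$ be its cost vector, $\ell$ the load of its batch, and $B$ the sum of the $b$-vectors in that batch. Then $-\rho\le\ell_e-\rho\le B_e$ for every $e$. The next cost vector satisfies $c'\le(c+\ell-\rho)^+$. Hence $c'_e\le B_e$ when $c_e=0$, and otherwise

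$$(c'_e)^2\le c_e^2+2c_e(\ell_e-\rho)+B_e^2+\rho^2.$$

By Step 2(b), the terms $2c_e(\ell_e-\rho)$ have a nonpositive sum. Therefore

$$\|c'\|^2\le\|c\|^2+\|B\|^2+\rho^2\,|\{e:c_e>0\}|.\tag{2.1}$$

By (K3), $\|B\|^2\le\beta^2\Lambda/t$. If $c_e>0$, then $s\ge1$ and the earlier $b$-vectors have placed more than $5\epsilon s\beta/m$ on $e$. Their total mass is at most $s\beta\Lambda$, so there are at most $\Lambda m/(5\epsilon)$ such items. Since $\rho\le2\beta/m$ and $m\ge t/\epsilon$, the last term of (2.1) is also at most $\beta^2\Lambda/t$.

Each round thus increases $\|c\|^2$ by at most $2\beta^2\Lambda/t=\epsilon^3\beta$. At the end, $\|(L-Q\rho)^+\|^2\le\epsilon^3m$. Finally, $Q\rho\le(1-9\epsilon)(1+6\epsilon)\le1-3\epsilon$. ■

**Lemma 2.5.** *Given any $k$ kits with load $L$, possibly for different valuations and demands, Step 3 yields disjoint covers for all but at most*

$$\epsilon k+4\epsilon^{-2}\,\|(L-(1-2\epsilon))^+\|^2$$

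*of them.*

**Proof.** Put the matroids on a common ground set by adding loops. After Step 3(a), the $x$-values at every element sum to at most $1-\epsilon$. Lemma 2.3 applies with $\delta=1/K$, so at most $(25k/(K\epsilon))(4/\epsilon)^2=\epsilon k$ bases fail the weight test.

If item $e$ was replaced, then $\sigma=L_e-(1-2\epsilon)$ exceeds $\epsilon$. The number of its copies is at most $3+2\sigma\le4\sigma^2/\epsilon^2$. The bases are disjoint, so each copy disqualifies at most one of them. ■

**Proof of Theorem 1.1.** When $m\ge m_0$, Lemmas 2.4 and 2.5 give at least $(1-12\epsilon)m-\epsilon m-4\epsilon m$ covers. In all cases we obtain at least $(1-19\epsilon)LP-m_0$. Rescaling $\epsilon$ completes the proof. ■

We do not know whether $C_\epsilon$ can be made polynomial in $1/\epsilon$. It is also open whether $LP-OPT$ is polylogarithmic in $n$ for all gross-substitutes valuations.

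## 3 Building Kits from Bricks and Fluid

This section proves Lemma 2.2. Two obstacles arise that are absent in the additive case. The worth of the fluid depends on the bricks it accompanies, and there is no order that tells us which bricks can replace which.

**Separating bricks from fluid.** The first obstacle is handled by two standard properties of M♮-concave functions (cf. [19]), whose short proofs we include.

**Lemma 3.1.** *Let $h$ be M♮-concave on $E$, and let $G\subseteq E$. For $F\subseteq E\setminus G$, put $g(F)=\max_{C\subseteq G}h(F\cup C)$.*

*(a) The function $g$ is M♮-concave.*

*(b) If $C$ attains $g(\emptyset)$, then for every $F$ some $C'\subseteq C$ with $|C\setminus C'|\le|F|$ attains $g(F)$.*

**Proof.** (a) Let $C_1,C_2$ attain $g(F_1),g(F_2)$, and let $e\in F_1\setminus F_2$. Apply (1.1) to $F_1\cup C_1$ and $F_2\cup C_2$. An exchange with an element of $F_2$ gives the second alternative for $g$. Any other outcome gives the first.

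(b) Add the elements of $F$ one at a time. Suppose that $C$ attains $g(F)$ and $C^*$ attains $g(F+e)$. Apply (1.1) to $(F+e)\cup C^*$, $F\cup C$ and $e$. We obtain sets $F\cup C^{**}$ and $(F+e)\cup C'$ whose values sum to at least $g(F)+g(F+e)$, where $C'$ is $C$ with at most one element removed. The first value is at most $g(F)$, so $C'$ attains $g(F+e)$. ■

**Interchangeable bricks.** Two given bricks may be incomparable. Among sufficiently many, however, some replacement is always possible.

**Lemma 3.2.** *Let $g$ be M♮-concave, and let $S_0,\dots,S_r$ be sets of size $r\ge1$. Suppose that $e_i\in S_i$, and that $e_j\notin S_i$ whenever $j\ne i$. Then $g(S_i-e_i+e_j)\ge g(S_i)$ for some $i\ne j$.*

**Proof.** Let $U=\{e_0,\dots,e_r\}$, and choose $i$ to maximize $g(U-e_i)$. Applying (G1) to $S_i$, $U-e_i$ and $e_i$ gives $j\ne i$ such that

$$g(S_i-e_i+e_j)+g(U-e_j)\ge g(S_i)+g(U-e_i).$$

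The choice of $i$ finishes the proof. ■

**Lemma 3.3.** *For all $r,t\ge1$ there is a number $N(r,t)$ with the following property. Let $g$ be M♮-concave. Let $e(i,s)$, for $1\le i\le N(r,t)$ and $1\le s\le r$, be distinct elements such that $g(\{e(i,1),\dots,e(i,r)\})\ge\tau$ for every $i$. Then there are sets $A_s\subseteq\{e(i,s):1\le i\le N(r,t)\}$ of size $t$ such that $g(F)\ge\tau$ for every transversal $F$ of $A_1,\dots,A_r$.*

**Proof.** Call an index vector $(i_1,\dots,i_r)$ *good* if $g(\{e(i_1,1),\dots,e(i_r,r)\})\ge\tau$. Its *pattern* is the ordered partition of $\{1,\dots,r\}$ that records which coordinates are equal and how the distinct values are ordered.

A pattern with $p$ classes and a set of $p$ indices together determine a vector. Color each $p$-set of indices by the collection of patterns that make it good. Apply Ramsey's theorem for $p=1,\dots,r$ in turn. If $N(r,t)$ is large enough, we obtain a set $I$ of $\max(2r,rt)$ indices such that goodness of a vector in $I^r$ depends only on its pattern.

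The pattern with one class is good. Take a good pattern with the largest number $p$ of classes. Suppose that some class $Z$ has at least two members, and let $s\in Z$. Reserve a window of $r+1$ consecutive members of $I$ for $Z$. Fix values for the other classes below and above the window, as the pattern prescribes. This uses $r+p\le2r$ members of $I$.

As the value $i$ of $Z$ runs through the window, we get $r+1$ sets $S_i$ with $g(S_i)\ge\tau$. Lemma 3.2, with $e_i=e(i,s)$, produces a good vector in which coordinate $s$ has one value in the window and the rest of $Z$ has another. Its pattern has $p+1$ classes, a contradiction.

Hence some strict ordering of the coordinates is a good pattern. Split $rt$ members of $I$ into $r$ consecutive blocks of size $t$, and assign the blocks to the coordinates in that order. These blocks define the sets $A_s$. ■

**One kit.** In the next lemma, the vector $z$ plays the part of the medium items of [9]. It buys a surplus that is large compared with the weight of any single element of the fluid.

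**Lemma 3.4.** *Let $m\ge m_0$, $G\subseteq E$ and $0\le r\le R$. Let $\nu$ be an explicitly given distribution on covers with item marginals at most $\beta/m$. Suppose that each $S$ in its support has exactly $r$ items outside $G$, listed as $e_1(S),\dots,e_r(S)$. Let $y$ agree with the marginals of $\nu$ on $G$ and vanish elsewhere. Then one can find in polynomial time a kit with*

$$a=(1+\epsilon)y,\qquad b=z+\frac1t\sum_{s=1}^r\mathbf 1_{A_s}.$$

*Here $z\ge0$ is supported on $G$ and has $z(G)\le K+2r$. Each $A_s$ consists of $t$ items of the form $e_s(S)$ with $S$ in the support of $\nu$.*

**Proof.** Consider the linear program with nonnegative variables $\lambda_C$ for $C\subseteq G$ and $z_e$ for $e\in G$. It maximizes $\sum_C\lambda_Cv(C)$ subject to

$$\sum_C\lambda_C=1,\qquad\sum_{C\ni e}\lambda_C\le(1+\epsilon)y_e+z_e,\qquad z_e\le1/t,\qquad z(G)\le K+2r.$$

Let $\alpha$, $q_e\ge0$, $\sigma_e\ge0$ and $\theta\ge0$ be the respective dual variables. The dual constraints are $\alpha+q(C)\ge v(C)$ and $\theta+\sigma_e\ge q_e$. By (G2) we can compute optimal primal and dual solutions.

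Extend $q$ by zero outside $G$, and define $g$ from $h=v-q$ as in Lemma 3.1. Let $\mathcal D$ be the family of sets attaining $g(\emptyset)$, and let $\xi$ be the marginal vector of $\lambda$. Complementary slackness gives the following.

- The distribution $\lambda$ is supported on $\mathcal D$.
- If $q_e>0$, then $\xi_e=(1+\epsilon)y_e+z_e$.
- If $z_e>0$, then $q_e\ge\theta$. If $q_e>\theta$, then $z_e=1/t$.
- If $\theta>0$, then $z(G)=K+2r$.

Put $w_e=\min(q_e,\theta)$ and $W=w\cdot y$. The facts above show that the set $X=\{e:q_e>\theta\}$ has at most $t\Lambda$ elements, and that

$$w\cdot\xi=(1+\epsilon)W+(K+2r)\theta.\tag{3.1}$$

*The bricks.* Call $S$ *light* if $w(S)\le(1+\epsilon/2)W$. Since $\mathbb E_\nu w(S)=W$, Markov's inequality shows that $S$ is light with probability at least $\epsilon/3$. Any fixed set of at most $t\Lambda+NR$ items is met with probability at most $(t\Lambda+NR)\beta/m\le\epsilon/4$. We can therefore greedily choose light sets $S_1,\dots,S_N$ from the support that avoid $X$ and are pairwise disjoint outside $G$. For each of them $q(S_i)=w(S_i)$, and so

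$$g(S_i\setminus G)\ge v(S_i)-q(S_i)\ge d-(1+\epsilon/2)W=:\tau.$$

Lemma 3.3 gives disjoint sets $A_1,\dots,A_r$ of size $t$, all of whose transversals $F$ satisfy $g(F)\ge\tau$. Exhaustive search finds them with a constant number of evaluations of $g$. If $r=0$, the only transversal is empty, and the inequality has already been shown.

Now take any transversal $F$ and any $C\in\mathcal D$. With $C'$ from Lemma 3.1(b),

$$v(F\cup C)\ge v(F\cup C')=g(F)+q(C')\ge d-(1+\epsilon/2)W+w(C)-r\theta.\tag{3.2}$$

*The matroid.* Introduce $2n$ dummies. Consider the sets $C\cup Z$ of size $n$ in which $C\in\mathcal D$ and $Z$ consists of dummies. They are the maximizers of size $n$ of the M♮-concave function obtained by restricting $h$ to $G$ and adjoining the dummies as worthless elements. By (G1) they are the bases of a matroid.

Let $M$ be the direct sum of this matroid and the partition matroid on $E\setminus G$ whose bases are the transversals. Let $x$ be the marginal vector of $F\cup C\cup Z$ when $F$ is a uniform transversal, $C$ has law $\lambda$, and $Z$ is a uniform set of $n-|C|$ dummies. Then (K2) and (K3) hold.

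We know one base of $M$ and can recognize bases. This gives an independence test for a set $I$: repeatedly swap an element of $I$ into the current base in place of an element outside $I$. The set is independent exactly when this process ends with a base containing it.

*The weights.* If $\theta=0$, then $w=0$, and (3.2) shows that every base gives a cover. In this case take $u=0$.

Otherwise take $u=w/(w\cdot\xi)$, with value zero on the dummies. Then $u\cdot x=1$, and (3.1) gives $u\le1/K$. A base $F\cup C\cup Z$ that passes the weight test satisfies

$$w(C)\ge(1-\epsilon/4)\big[(1+\epsilon)W+(K+2r)\theta\big]\ge(1+\epsilon/2)W+r\theta.$$

By (3.2), $F\cup C$ is a cover. This proves (K1). ■

**Proof of Lemma 2.2.** If $c=0$, any batch will do, so we may replace $c$ by a positive vector. Scale the costs so that $c(E)=m$. Then $\mathbb E_\mu c(S)\le1$.

Consider the thresholds $\kappa_i=2^{-i}\epsilon/K$ for $0\le i<1/\epsilon$. Summing a geometric series for each item gives

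$$\sum_i\kappa_i\,|\{e:c_e>\kappa_i\}|\le2c(E)=2m.$$

Hence one of these thresholds, say $\kappa$, satisfies $\kappa|H|\le2\epsilon m$, where $H=\{e:c_e>\kappa\}$. The items of $H$ are the bricks, and $G=E\setminus H$ supplies the fluid.

Ignore the covers costing more than $1/\epsilon$, which have total probability at most $\epsilon$. Each remaining cover has at most $1/(\epsilon\kappa)\le R$ bricks. Their costs lie in the $J$ bands $(\kappa(1+\epsilon)^{l-1},\kappa(1+\epsilon)^l]$, $1\le l\le J$. The *profile* of a cover lists how many bricks it has in each band. There are at most $(R+1)^J=\epsilon\beta$ profiles.

For a given profile, let $\pi$ be the $\mu$-probability of the remaining covers that have it. If $\pi\ge1/\beta$, let $\nu$ be $\mu$ conditioned on these covers. Its marginals are at most $\beta/m$. List the bricks of each cover in order of band, apply Lemma 3.4, and take $\lfloor\beta\pi\rfloor$ copies of the resulting kit, each with its own dummies.

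The total number of kits is at most $\beta$ and at least $(1-\epsilon)\beta-\epsilon\beta$. Their $a$-vectors sum to at most $(1+\epsilon)\beta$ times the marginal vector of $\mu$. They therefore form a batch.

Within one profile, all the items $e_s(S)$ with the same $s$ lie in one band. The kit for a profile with $r$ bricks thus satisfies

$$c\cdot(a+b)\le(1+\epsilon)\,\mathbb E_\nu c(S)+\kappa(K+2r).$$

Multiply by $\beta\pi$ and sum over the profiles. Since $\mathbb E_\mu|S\cap H|\le|H|/m$, we get

$$c\cdot\ell\le\beta\big(1+\epsilon+\kappa K+2\kappa|H|/m\big)\le(1+6\epsilon)\beta=\rho\,c(E).\qquad■$$

## 4 Disjoint Bases with Nearly Prescribed Weights

We prove Lemma 2.3 by local search. The difference between the fractional solution and the current bases is decomposed into walks in an exchange graph. Decompositions of this kind were used for budgeted matroid intersection by Chekuri, Vondrák and Zenklusen [8]. Here the spare capacity $\epsilon$ makes the walks short on average, which lets us control the weights while every set remains a full base.

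Let $\gamma=\delta/|Y|$. Round all weights down to multiples of $\gamma$, and continue to call them $u_j$. Let $\sigma_j$ be $u_j\cdot x_j$ rounded down to a multiple of $\gamma$. For disjoint bases $T_j$, put

$$\Delta_j=u_j(T_j)-\sigma_j,\qquad\Phi=\sum_j\Delta_j^2.$$

Each $\Delta_j$ is within $2\delta$ of the deviation for the original weights. It suffices to reach $\Phi\le11\delta k/\epsilon$, because then $2\Phi+8\delta^2k\le25\delta k/\epsilon$.

Let $\mathcal P$ be the polytope of tuples $(p_1,\dots,p_k)$ such that each $p_j$ lies in the base polytope of $M_j$ and $\sum_jp_j\le1$. It contains $x=(x_1,\dots,x_k)$. By Edmonds' matroid intersection theorem, its vertices are the tuples of disjoint bases. An optimal vertex for a linear objective can be found in polynomial time, even with some coordinates fixed to 0 or 1 [24, Ch. 41].

Let $p$ be the current vertex, with bases $T_j$. For a direction $D=(D_1,\dots,D_k)$, define

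$$\Theta(D)=2\sum_j\Delta_j\,(u_j\cdot D_j),\qquad U(D)=\sum_ju_j\cdot|D_j|,$$

where the absolute value is taken coordinatewise. Expanding the squares gives

$$\Phi(p+D)\le\Phi(p)+\Theta(D)+U(D)^2.\tag{4.1}$$

Form a directed multigraph on $Y$. It has an arc from $f$ to $e$ with label $j$ whenever $e\in T_j$, $f\notin T_j$, and $T_j-e+f$ is a base of $M_j$. The direction of this arc is $\mathbf 1_f-\mathbf 1_e$ in block $j$ and zero in the other blocks.

An element is *free* if it lies in no $T_j$. By a *walk* we mean a directed walk that starts at a free element. Its direction is the sum of the directions of its arcs. The sign of each coordinate is determined by $p$, so no cancellation occurs. Thus both $\Theta$ and $U$ are additive along a walk, and each arc contributes at most $2\delta$ to $U$. Call a walk *improving* if its direction satisfies $\Theta+U^2<0$.

**Claim 4.1.** *If $\Phi>11\delta k/\epsilon$, there is an improving walk.*

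**Proof of Claim.** Brualdi's theorem [5] states that for any bases $T,T'$ there is a bijection $\psi:T\setminus T'\to T'\setminus T$ such that every $T-e+\psi(e)$ is a base. Write each $x_j$ as a convex combination of bases and average these bijections. This gives arc weights $\varphi\ge0$ for which the weighted sum of the arc directions is $x-p$.

No arc enters a free element. For $e\in T_j$, the weight entering $e$ is $1-x_j(e)>0$. The weight leaving $e$ is

$$\sum_{i\ne j}x_i(e)\le1-\epsilon-x_j(e)\le(1-\epsilon)(1-x_j(e)).$$

Define a finite measure on walks as follows. Start on each arc leaving a free element, with mass equal to its weight. On reaching $e\in T_j$, continue along each outgoing arc with probability equal to its weight divided by $1-x_j(e)$. Stop with the remaining probability, which is at least $\epsilon$.

The integrated traversal counts of the arcs satisfy the same balance equations as $\varphi$. These equations have a unique solution, because the transition matrix has row sums at most $1-\epsilon$. The counts therefore equal $\varphi$. Using $\sum_j|\Delta_j|\le(k+\Phi)/2$, we obtain

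$$\int\Theta=\Theta(x-p)\le-2\Phi+2\delta\sum_j|\Delta_j|\le-2\Phi+\delta(k+\Phi),$$

$$\int U=U(x-p)\le\sum_j(u_j\cdot x_j+u_j\cdot p_j)\le2k+\sum_j|\Delta_j|\le\frac{5k+\Phi}2.$$

If the successive arcs of a walk contribute $U_1,U_2,\dots$, then $U^2\le2\sum_iU_i(U_i+U_{i+1}+\cdots)$. Given the first $i$ arcs, the sum in parentheses has expectation at most $2\delta/\epsilon$. Hence $\int U^2\le(4\delta/\epsilon)\int U$. Since $\delta\le\epsilon/3$,

$$\int(\Theta+U^2)\le-2\Phi+\frac\delta\epsilon(11k+3\Phi)\le-\Phi+\frac{11\delta k}\epsilon<0.\qquad■$$

The exchanges along a walk need not be valid when performed together. The next claim extracts a valid improvement from them.

**Claim 4.2.** *If there is an improving walk, a vertex with smaller $\Phi$ can be found in polynomial time.*

**Proof of Claim.** Since $|\Delta_j|\le|Y|$, we have $|\Theta|\le2|Y|\,U$. An improving walk therefore has $U<2|Y|$. On each of its prefixes, $U$ is a multiple of $\gamma$ and $\Theta$ is a multiple of $\gamma^2$. So the triple (current element, $\Theta$, $U$) ranges over polynomially many values, and breadth-first search on these triples finds an improving walk. Let $D$ be its direction.

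For small $\eta>0$, the point $p+\eta D$ lies in $\mathcal P$. Indeed, each block is a convex combination of $T_j$ and bases adjacent to it, and the only element whose total use increases is the free starting element.

Consider the face of $\mathcal P$ on which all coordinates outside the support of $D$ agree with $p$. Because $p$ is a 0–1 vector, the function

$$p'\mapsto\Theta(p'-p)+U(D)\,U(p'-p)$$

is affine on $\mathcal P$. It is negative at $p+\eta D$, and hence at a minimizing vertex $p'$ of the face. Since $D$ is integral, $|p'-p|\le|D|$ coordinatewise, and so $U(p'-p)\le U(D)$. Now (4.1) gives $\Phi(p')<\Phi(p)$. ■

At every vertex, $\Phi$ is a multiple of $\gamma^2$ between $0$ and $k|Y|^2$. Starting from any vertex, polynomially many improvements therefore bring $\Phi$ down to at most $11\delta k/\epsilon$. This proves Lemma 2.3.

## 5 Bins that Value the Items Differently

Lemma 2.5 does not require the kits to come from a single valuation. We can therefore let each agent prepare a full list of kits and then draw one of them at random.

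**Proof of Theorem 1.3.** Put $m=(1-2\epsilon)k$. By choosing $C_\epsilon$ large enough, we may assume that

$$m\ge m_0\qquad\text{and}\qquad k\ge2\beta^2\epsilon^{-2}\ln(n/\epsilon).$$

For agent $i$, call a demand *accepted* if Lemma 2.1 returns a solution of value at least $m$. Declare $0$ accepted and $v_i(E)+1$ rejected. Every demand up to the agent's maximin share is accepted. Binary search finds an accepted $d_i$ for which $d_i+1$ is rejected, so $d_i$ is at least that share. Agents with $d_i=0$ need no items and are set aside.

For each other agent, run Step 2 with its own distribution and the common value $m$. By Lemma 2.4 this gives between $(1-14\epsilon)k$ and $k$ kits. Let $L_i$ be their load. Independently of the others, the agent draws at most one kit from its list, each kit having probability $1/k$. In expectation, at most $14\epsilon k$ of these agents draw nothing.

Let $A$ and $B$ be the sums of the $a$-vectors and $b$-vectors of the kits drawn, and put

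$$\bar c=\frac1k\sum_i\big(L_i-(1-3\epsilon)\big)^+.$$

Then $\mathbb E(A+B)\le1-3\epsilon+\bar c$. Lemma 2.4 and the triangle inequality give $\|\bar c\|^2\le\epsilon^3k$. Independence and (K3) give

$$\mathbb E\|B-\mathbb EB\|^2\le k\Lambda/t\le\epsilon^3k.$$

Each $A_e$ is a sum of at most $k$ independent terms, all lying between $0$ and $(1+\epsilon)\beta/m\le2\beta/k$. By Hoeffding's inequality,

$$\Pr[A_e>\mathbb EA_e+\epsilon]\le\exp\big(-\epsilon^2k/(2\beta^2)\big)\le\epsilon/n.$$

Outside an event of probability at most $\epsilon$, the load $L=A+B$ therefore satisfies

$$\big(L-(1-2\epsilon)\big)^+\le\bar c+|B-\mathbb EB|.$$

The squared norm of the right side has expectation at most $4\epsilon^3k$.

Apply Step 3 to the kits drawn. The exceptional event costs at most $\epsilon k$ agents in expectation, and Lemma 2.5 accounts for at most $\epsilon k+16\epsilon k$ more. Including the agents who drew nothing, at most $32\epsilon k$ agents miss their shares in expectation. Distribute any leftover items arbitrarily and rescale $\epsilon$. ■

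The bound on $n$ entered only through the union bound over items. The following construction has enough items to penalize every possible choice by the agents.

**Proof of Theorem 1.4.** Take a set $P$ of $k/2$ special items. For every set $U$ of agents, take a further set $E_U$ of $k$ items. With $V=2^k$, define

$$v_i(S)=V\min(1,|S\cap P|)+\sum_{U\ni i}\min(2,|S\cap E_U|)+3V\sum_{U\not\ni i}\min(1,|S\cap E_U|).$$

This is a weighted rank function of a partition matroid. Its first and second terms are each at most $V$. Put $d=V+3V\cdot2^{k-1}$.

Agent $i$ can form $k$ disjoint sets of value $d$. Every set takes one item from each $E_U$ with $i\notin U$. Half of the sets also take a special item. The other half take two items from each $E_U$ with $i\in U$. Thus every maximin share is at least $d$.

Conversely, a set worth at least $d$ to agent $i$ must meet every $E_U$ with $i\notin U$. If it has no special item, it must also contain two items of every $E_U$ with $i\in U$.

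Suppose that $s$ agents receive value at least $d$. Let $U$ be the set of those among them who hold no special item, so that $|U|\ge s-k/2$. Each agent in $U$ holds at least two items of $E_U$, and each of the other $s-|U|$ holds at least one. Hence

$$k\ge s+|U|\ge2s-k/2,$$

and so $s\le3k/4$. ■

## References

[1] S. F. Assmann, D. S. Johnson, D. J. Kleitman, and J. Y.-T. Leung. On a dual version of the one-dimensional bin packing problem. *J. Algorithms*, 5:502–525, 1984.

[2] S. Barman and P. Verma. Existence and computation of maximin fair allocations under matroid-rank valuations. In *Proc. AAMAS*, 2021.

[3] K. Bérczi, S. Liu, V. Reis, and J. Tarnawski. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983, 2026.

[4] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6:1–8, 1956.

[5] R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1:161–167, 1969.

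[6] E. Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. *J. Political Economy*, 119:1061–1103, 2011.

[7] G. Călinescu, C. Chekuri, and J. Vondrák. Disjoint bases in a polymatroid. *Random Structures & Algorithms*, 35:418–430, 2009.

[8] C. Chekuri, J. Vondrák, and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. In *Proc. 22nd ACM-SIAM Symp. on Discrete Algorithms*, 2011.

[9] J. Csirik, D. S. Johnson, and C. Kenyon. Better approximation algorithms for bin covering. In *Proc. 12th ACM-SIAM Symp. on Discrete Algorithms*, 2001.

[10] J. Csirik, D. S. Johnson, C. Kenyon, J. B. Orlin, P. W. Shor, and R. R. Weber. On the Sum-of-Squares algorithm for bin packing. *J. ACM*, 53:1–65, 2006.

[11] J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards*, 69B:73–77, 1965.

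[12] T. Ezra and T. Garbuz. Fair share allocations for almost all agents. arXiv:2609.33234, 2026.

[13] U. Feige and V. Grinberg. Almost-MMS allocations with small agent redundancy. arXiv:2611.05360, 2026.

[14] S. Fujishige and Z. Yang. A note on Kelso and Crawford's gross substitutes condition. *Math. Oper. Res.*, 28:463–469, 2003.

[15] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[16] K. Jain, M. Mahdian, and M. R. Salavatipour. Packing Steiner trees. In *Proc. 14th ACM-SIAM Symp. on Discrete Algorithms*, 2003.

[17] K. Jansen and R. Solis-Oba. An asymptotic fully polynomial time approximation scheme for bin covering. *Theoret. Comput. Sci.*, 306:543–551, 2003.

[18] A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 50:1483–1504, 1982.

[19] K. Murota. *Discrete Convex Analysis.* SIAM, 2003.

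[20] K. Murota and A. Shioura. Simpler exchange axioms for M-concave functions on generalized polymatroids. *Japan J. Indust. Appl. Math.*, 35:235–259, 2018.

[21] R. Paes Leme. Gross substitutability: an algorithmic survey. *Games Econom. Behav.*, 106:294–316, 2017.

[22] R. Ravi and M. X. Goemans. The constrained minimum spanning tree problem. In *Proc. 5th Scandinavian Workshop on Algorithm Theory*, 1996.

[23] A. Ray. There is no APTAS for 2-dimensional vector bin packing: revisited. arXiv:2104.13362, 2021.

[24] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

[25] A. Shioura. Polynomial-time approximation schemes for maximizing gross substitutes utility under budget constraints. *Math. Oper. Res.*, 40:192–225, 2015.

[26] G. Zhang and Y. Zhao. Better approximation algorithms for the unit-supply generalized bin covering problem. arXiv:2612.30992, 2026.
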